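# Limits of Pseudo-Polynomial Algorithms for Knapsack with Cardinality Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A knapsack solution is *α-robust* if, for every $k$, its $k$ most expensive items are worth at least α times the best solution with at most $k$ items. Kakimura, Makino, and Seimi showed how to maximize α in $O(n^2U\log U)$ time, where $n$ is the number of items and $U$ is their total price. We study how far this can be improved when all prices and weights are at most $M$. For any single bound $k$, the knapsack problem takes $\tilde O(n+M^{O(1)})$ time, and it remains polynomial in $M$ and the input length when multiplicities are written in binary.

Robustness behaves differently. With binary multiplicities, deciding whether a 3/4-robust solution exists is NP-complete even for unary prices and weights. Assume further that satisfiability of nondeterministic branching programs with $m$ variables and $s$ nodes has no $2^{(1-\delta)m}s^{O(1)}$ algorithm for any $\delta>0$. Then, for all $\gamma,\varepsilon>0$, explicitly listed instances with $M\le n^\gamma$ cannot be solved in $O(n^{1+\gamma-\varepsilon})$ time, which excludes $\tilde O(n+M^{O(1)})$. We also give an exact $n\,(M\log n)^{O(1)}$ algorithm. Under the same assumption, its exponent of $n$ is optimal even for binary multiplicities.

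## 1 Introduction

A knapsack instance $I=(E,p,w,C)$ consists of $n$ items with positive integer prices $p_i$ and weights $w_i\le C$. A set $X\subseteq E$ is a *knapsack solution* if $w(X)\le C$. Let $O_k$ be a most expensive knapsack solution with at most $k$ items. Let $p_{\le k}(X)$ be the sum of the $k$ largest prices in $X$, or $p(X)$ if $|X|<k$. A knapsack solution $X$ is *α-robust* if
$$p_{\le k}(X)\ge \alpha\, p(O_k)\qquad\text{for all } k,$$
and it is *max-robust* if it achieves the largest possible α. We write $U=p(E)$, $\Delta=\max_i p_i$, and $M=\max_i\max\{p_i,w_i\}$.

This notion is due to Hassin and Rubinstein [7], and Kakimura and Makino [9] developed it for general independence systems. For the knapsack problem, Kakimura, Makino, and Seimi [10] proved weak NP-hardness and gave an FPTAS and an exact $O(n^2U\log U)$ algorithm. They observed that these complexity properties resemble those of the classical problem. Later work treated randomized solutions: Kobayashi and Takazawa [12] bounded their robustness, and Kawase and Sumita [11] gave an FPTAS for them.

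Since then, exact algorithms for the classical problem have become much faster. Bringmann [4] and Jin [8] obtained the running time $\tilde O(n+M^2)$, and the exponent has recently dropped below 2 [17]. Such algorithms rest on *proximity*: some integer optimum differs from a fractional optimum in only $M^{O(1)}$ items. We will use the following general result of this kind.

**Theorem 1.1** (Eisenbrand and Weismantel [5, Theorem 8]). *An integer program $\max\{c^\top x\mid Ax=b,\ 0\le x\le u\}$ with a fixed number of rows can be solved in time polynomial in its encoding length and the largest absolute value of an entry of $A$.*

Call an instance *compact* if it lists item types, each with a multiplicity in binary. We denote its encoding length by $|I|$, and $n$ still counts all copies. By Theorem 1.1, each $O_k$ can be computed in $(M|I|)^{O(1)}$ time from a compact instance. Grouping equal items gives $\tilde O(n+M^{O(1)})$ time for an explicit list. It is natural to ask whether the algorithm of [10] can be improved to the same extent. The reduction in [10] does not answer this, because it relies on exponentially large prices and weights.

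We show that the resemblance ends here. First, it is NP-complete to decide whether a compact instance has a 3/4-robust solution, even when prices and weights are given in unary (Theorem 2.2).

Second, we prove lower bounds on the exponents under a satisfiability assumption. A *nondeterministic branching program* is an acyclic digraph with a source and a sink, whose arcs are labelled by literals. It is *satisfiable* if some assignment makes all labels on some source–sink path true.

**Hypothesis BP.** *There is no $\delta>0$ such that satisfiability of nondeterministic branching programs with $m$ variables and $s\ge m$ nodes can be decided in $2^{(1-\delta)m}s^{O(1)}$ time.*

Assumptions of this kind were introduced by Abboud, Hansen, Vassilevska Williams, and Williams [2]. A CNF formula of any clause width is a branching program with one bundle of parallel arcs per clause. Hence Hypothesis BP follows from the corresponding statement for unrestricted CNF-SAT. Disproofs of ETH, and thus of SETH for fixed clause width, were announced in 2026 (see [13, 14]), and we use neither hypothesis. The statement for unrestricted CNF-SAT is listed in [13] among those that these disproofs do not rule out.

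Under Hypothesis BP, explicit instances admit no $\tilde O(nM^{1-\varepsilon}+M^c)$ algorithm, for any constants $\varepsilon>0$ and $c$ (Theorem 3.1 and Corollary 3.2). Thus the number of items must be *multiplied* by the size of the numbers, whereas for each single $k$ the two contributions can be added.

Third, we give an exact algorithm that runs in $n\,(M\log n)^{O(1)}$ time (Theorem 4.1). For small prices and weights, this lowers the exponent of $n$ in the bound of [10] from 3 to 1. Under Hypothesis BP, the exponent cannot be lowered further even for compact input. We do not determine the best exponent of $M$.

The source of hardness is that a tight robustness constraint acts as a lever. It turns a change in the number of expensive items into a proportional change in the number of cheaper items. A chain of levers carries an exponentially large integer through the price range and tests its residues along the way.

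Several ingredients are known. Encoding assignments by residues goes back to Stockmeyer and Meyer [16]. Our consistency check by sums of squares is Behrend's idea [3], which Abboud, Bringmann, Hermelin, and Shabtay [1] used for Subset Sum. Chains of equations with small coefficients are a familiar source of hardness in integer programming (see, e.g., [6]). Our main task is to realize such a chain with a single knapsack constraint, where the instance itself determines the values $p(O_k)$.

Section 2 contains the reduction and the NP-completeness proof. Section 3 derives the running time lower bounds, and Section 4 presents the algorithm.

## 2 NP-hardness for Small Prices and Weights

We begin by restating robustness in terms of price thresholds. Write $y^+=\max\{y,0\}$ and
$$F_X(t)=\sum_{i\in X}(p_i-t)^+ .$$
Part (a) of the next lemma is standard (see, e.g., [15]).

**Lemma 2.1.** (a) *For $k\ge0$ and $t\ge 0$, we have $p_{\le k}(X)\le kt+F_X(t)$. Equality holds if $X$ has at most $k$ items of price greater than $t$, and either $t=0$ or $X$ has at least $k$ items of price at least $t$.*

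(b) *A knapsack solution $X$ is α-robust if and only if $F_X(t)\ge b_t$ for $t=0,\dots,\Delta$, where*
$$b_t=\max_{0\le k\le n}\bigl(\alpha p(O_k)-kt\bigr)=\max_{w(Y)\le C}\ \sum_{i\in Y}(\alpha p_i-t).$$

*Proof.* For (a), sum $p_i\le t+(p_i-t)^+$ over the $k$ most expensive items. Under the stated conditions nothing is lost in this estimate, and the other items contribute zero to $F_X(t)$.

It follows that $p_{\le k}(X)=\min_{t\in\{0,\dots,\Delta\}}(kt+F_X(t))$, which gives (b) with the first formula for $b_t$. The two formulas agree because $p(Y)\le p(O_{|Y|})$ and $|O_k|\le k$. □

We consider the following problem.

> **Problem:** RobustKnapsack
> **Instance:** A knapsack instance $I$.
> **Question:** Does $I$ have a 3/4-robust solution?

**Theorem 2.2.** *RobustKnapsack is NP-complete for compact instances whose prices and weights are written in unary and whose multiplicities and capacity are written in binary.*

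The proof passes through two intermediate problems. We keep track of all parameters, since Section 3 needs them.

> **Problem:** CounterProgram
> **Instance:** A sequence of $h$ instructions. Instruction $c$ has a modulus $q_c\ge2$ and a list $R_c$ of options. Each option σ has an integer residue $\rho_\sigma$, increment $\delta_\sigma$, and tag $e_\sigma$.
> **Question:** Are there integers $N_0,\dots,N_h$ and options $\sigma_c\in R_c$ such that
> $$N_{c-1}\equiv\rho_{\sigma_c}\!\!\pmod{q_c},\qquad N_c=N_{c-1}+\delta_{\sigma_c}\quad(1\le c\le h),\qquad \sum_c e_{\sigma_c}=0\,?$$

We call such a choice an *accepting run*. Let μ be the maximum of $h$ and all $q_c$, $|R_c|$, and $|\delta_\sigma|$, and let $\eta=\max|e_\sigma|$. Each instance comes with an integer Π such that, if an accepting run exists, then one exists with $0\le N_c<\Pi$ for all $c$.

**Lemma 2.3.** *Suppose a branching program has $m$ variables and $s\ge\max\{m,2\}$ nodes. Let $r=r_1+r_2$ with $r_1\ge1$ and $r_2\ge0$, and let $S=2^{\lceil m/r\rceil}$. In time polynomial in $r$, $s$, and $S$, we can construct a CounterProgram instance that has an accepting run if and only if the program is satisfiable. It satisfies*
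$$\mu=O(r^2s^2S),\qquad \eta\le 2sS^2(sS)^{r_2},\qquad \Pi\le s\cdot O(r^2S)^{r_1}.$$

*Proof.* Number the nodes $0,\dots,s-1$, with source $0$ and sink $s-1$. Split the variables into groups $1,\dots,r$ of size at most $\lceil m/r\rceil$, and encode an assignment of a group by a number $\xi\in\{0,\dots,S-1\}$.

A triple $(a,\xi,a')$ is a *move* of group $v$ if $a=a'$, or if some arc from $a$ to $a'$ has a literal of group $v$ that is true under ξ. We use $s$ rounds, each with one instruction for every group. The options of an instruction are the moves of its group. In the first instruction we keep only moves with $a=0$, and in the last only moves with $a'=s-1$. Since a path has fewer than $s$ arcs, the program is satisfiable if and only if we can choose one move per instruction so that

1. each move starts at the node where the preceding move ends, and
2. all moves of the same group use the same ξ.

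Every move has increment $a'-a$. For $v\le r_1$, let $\pi_v=O(r^2S)$ be the least power of the $v$-th prime that is at least $S$. An instruction of such a group has modulus $s\pi_v$, and the move $(a,\xi,a')$ has residue $s\xi+a$ and tag $0$.

For $v>r_1$, the modulus is $s$ and the residue is $a$. Put
$$f_v(\xi)=\xi\,(sS)^{v-r_1-1}+\xi^2(sS)^{r_2}.$$
The tag is $-(s-1)f_v(\xi)$ in the first round and $f_v(\xi)$ in the other rounds.

Consider an accepting run. Each instruction finds $N_{c-1}\bmod s=a$ and replaces this remainder by $a'$. Thus condition 1 holds, and $\lfloor N_c/s\rfloor$ is a constant $N^*$. Every move of a group $v\le r_1$ has $\xi=N^*\bmod\pi_v$, so condition 2 holds for these groups.

For $v>r_1$, let $\xi_{v,i}$ be the value used in round $i$, and put
$$d_v=\sum_i(\xi_{v,i}-\xi_{v,1}),\qquad d_*=\sum_{v>r_1}\sum_i(\xi_{v,i}^2-\xi_{v,1}^2).$$
The tags sum to $\sum_{v>r_1} d_v(sS)^{v-r_1-1}+d_*(sS)^{r_2}=0$. As $|d_v|<sS$, successive reduction modulo $sS$ shows that every $d_v$ is zero, and then $d_*=0$. Therefore
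$$\sum_{v>r_1}\sum_i(\xi_{v,i}-\xi_{v,1})^2=d_*-2\sum_{v>r_1}\xi_{v,1}d_v=0,$$
which gives condition 2 for the remaining groups.

Conversely, take moves satisfying conditions 1 and 2. By the Chinese remainder theorem, some $N^*$ with $0\le N^*<\pi_1\cdots\pi_{r_1}$ has the required residues. Let $N_c$ be $sN^*$ plus the current node. This is an accepting run, so we may take $\Pi=s\pi_1\cdots\pi_{r_1}$. The bounds on μ and η follow from the definitions. □

The second intermediate problem consists of equations of the form appearing in Lemma 2.1.

> **Problem:** HingeSystem
> **Instance:** Integer thresholds $\tau_1>\dots>\tau_L$ with $L\ge2$. For each $j\in J$, an integer level $a_j\ge\tau_L$, an integer tag $e_j$, and a bound $u_j\ge1$. Integers $\beta_0,\dots,\beta_L$.
> **Question:** Is there an integer vector $x$ with $0\le x_j\le u_j$ such that
> $$\sum_j(a_j-\tau_i)^+x_j=\beta_i\quad(1\le i\le L),\qquad \sum_jx_j=\beta_0,\qquad \sum_je_jx_j=0\,?\tag{1}$$

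Put $u=\sum_ju_j$, $\Theta=\sum_j|e_j|u_j$, and $A=\max\{\tau_1,\max_ja_j\}-\tau_L$. We require of an instance that $0\le\beta_0\le u$ and $0\le\beta_i\le Au$ for $1\le i\le L$.

**Lemma 2.4.** *A CounterProgram instance can be transformed, in time polynomial in μ and its encoding length, into an equivalent HingeSystem instance with*
$$|J|=O(\mu^2),\quad L\le2\mu,\quad A=O(\mu^4),\quad u=O(\mu^2\Pi),\quad \Theta\le\mu^2\eta .$$

*Proof.* We first allow variables $y_j$ with negative lower bounds. Let $L=2h$ and $\tau_L=0$. For positive integers $\lambda_i,\lambda_i'$ specified below, set $\tau_{i-1}=\tau_i+\lambda_i+\lambda'_i$. The value $\tau_0$ is only auxiliary.

The variables are arranged in *cells* $1,\dots,L$. Cell $i$ has one *carrier* at level $\tau_i+\lambda_i'$. Each of its other variables has level $\tau_i+\lambda'_i+o_j$, for an *offset* $o_j\in[-\lambda_i',\lambda_i]$. Outside the cells there are an initial carrier at level $\tau_0$ and a final carrier at level $\tau_L$. All carriers range over $[-4(\Pi+\mu),4(\Pi+\mu)]$. Tags are zero unless stated otherwise.

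Let $Y_i$ be the sum of the initial carrier and all variables in cells $1,\dots,i$. Let $G_i=\sum_j(a_j-\tau_i)^+y_j$, so that $G_0=0$. The levels in cell $i$ lie in $[\tau_i,\tau_{i-1}]$. With the carrier's offset taken to be zero, we therefore have
$$
\begin{aligned}
G_i-G_{i-1}&=(\lambda_i+\lambda_i')Y_{i-1}+\lambda_i'(Y_i-Y_{i-1})+\sum_{j\in\text{cell }i}o_jy_j\\
&=\lambda_iY_{i-1}+\lambda'_iY_i+\sum_{j\in\text{cell }i}o_jy_j .
\end{aligned}\tag{2}
$$
We prescribe $G_i=\lceil i/2\rceil$. Equivalently, (2) equals $1$ for odd $i$ and $0$ for even $i$. We also prescribe $\sum_jy_j=0$ and $\sum_je_jy_j=0$.

Put $H=\mu+1$ and $H'=(2\mu+1)H$. Consider instruction $c$, write $q=q_c$, and let $\bar\rho_\sigma=(-\rho_\sigma-\delta_\sigma)\bmod q$.

Cell $2c-1$ has $\lambda=H'(q+1)$ and $\lambda'=H'q$. For each $\sigma\in R_c$ it contains a variable $y_\sigma\in\{0,1\}$ with offset $H'\bar\rho_\sigma+H\delta_\sigma+1$ and tag $e_\sigma$. It also contains a variable $z\in[-\mu,\mu]$ with offset $\lambda-H$. These offsets lie in $[-\lambda',\lambda]$. The equation of the cell is
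$$H'\Bigl[(q+1)(Y_{2c-2}+z)+qY_{2c-1}+\sum_\sigma\bar\rho_\sigma y_\sigma\Bigr]+H\Bigl[\sum_\sigma\delta_\sigma y_\sigma-z\Bigr]+\sum_\sigma y_\sigma=1 .$$
Reduction modulo $H$ shows that exactly one option σ has $y_\sigma=1$. Since $|\delta_\sigma-z|<H'/H$, both brackets vanish. Hence $z=\delta_\sigma$ and
$$(q+1)(Y_{2c-2}+\delta_\sigma)+qY_{2c-1}+\bar\rho_\sigma=0.\tag{3}$$
In particular, $Y_{2c-2}\equiv\rho_\sigma\pmod q$.

Cell $2c$ has $\lambda=q$ and $\lambda'=q+1$, and contains a variable $z'\in[0,q-1]$ with offset $1$. Its equation is
$$qY_{2c-1}+(q+1)Y_{2c}+z'=0.$$
Subtracting (3) gives $(q+1)(Y_{2c}-Y_{2c-2}-\delta_\sigma)=\bar\rho_\sigma-z'$. The right side has absolute value less than $q+1$, so $Y_{2c}=Y_{2c-2}+\delta_\sigma$. Thus every solution yields an accepting run with $N_c=Y_{2c}$.

Conversely, take an accepting run with $0\le N_c<\Pi$. For its $c$-th option σ, set $y_\sigma=1$, $z=\delta_\sigma$, and $z'=\bar\rho_\sigma$, and set the other option variables to zero. Put
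$$Y_{2c}=N_c,\qquad Y_{2c-1}=-\bigl((q+1)N_c+\bar\rho_\sigma\bigr)/q .$$
The latter is an integer of absolute value at most $2\Pi$. These values determine the carriers, with the final one equal to $-Y_L$. Each carrier has absolute value at most $3\Pi+\mu+1$, and all equations hold.

Finally, shift each variable so that its lower bound becomes zero. Tagged variables are not shifted, so the tag equation stays homogeneous. Each shift is at most half the new upper bound, and $h\le u/2$. Hence $0\le\beta_0\le u$ and $0\le\beta_i\le h+Au/2\le Au$. There are at most $2\mu$ cells, each of length $O(\mu^3)$, and the stated bounds follow. □

We now express a hinge system by robustness. Heavy items called *decoys* fix the values $p(O_k)$, and thereby impose the equations of (1) as lower bounds. Light items called *fillers* impose a budget that makes all these bounds tight.

**Lemma 2.5.** *A HingeSystem instance can be transformed in polynomial time into an equivalent compact RobustKnapsack instance with*
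$$n=O(LAu),\qquad M=O((\Theta+L)A).$$
*The instance can be padded to any larger number of items without changing $M$ or the answer.*

*Proof.* Put
$$B=A+2,\qquad g=8(\Theta+L),\qquad Q=gB,\qquad \kappa=8(Bu+1),\qquad K=2\kappa L+\beta_0 .$$
Adding a common constant to all levels and thresholds does not affect (1). We may thus assume that they lie in $[15B+1,16B-1]$. For $1\le i\le L$, define
$$t_i=g\tau_i,\qquad \hat\beta_i=\beta_i+2\kappa\sum_{i'<i}(\tau_{i'}-\tau_i),\qquad k_i=(2i-1)\kappa,\qquad T_i=k_it_i+g\hat\beta_i-\frac g2 .$$
Also set $k_0=T_0=0$, $k_{L+1}=K$, and $T_{L+1}=Kt_L+g\hat\beta_L$.

*The target sequence.* We build integers $z_1,\dots,z_K$ in $L+1$ consecutive blocks. Block $i$ has $k_i-k_{i-1}$ entries with sum $T_i-T_{i-1}$. Its entries differ by at most one, and the larger ones come first. Substitution gives the following values.

| Block | Size | Sum |
|---|---|---|
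| $1$ | $\kappa$ | $\kappa t_1+g\beta_1-g/2$ |
| $2\le i\le L$ | $2\kappa$ | $\kappa(t_{i-1}+t_i)+g(\beta_i-\beta_{i-1})$ |
| $L+1$ | $\kappa+\beta_0$ | $(\kappa+\beta_0)t_L+g/2$ |

The block averages are therefore within $g(Au+1)/\kappa\le g/8$ of the respective numbers
$$t_1,\quad \frac{t_1+t_2}2,\quad\dots,\quad\frac{t_{L-1}+t_L}2,\quad t_L .$$
The entries are within $g/8+1\le g/4$ of these numbers, which decrease in steps of at least $g/2$. Consequently
$$16Q\ge z_1\ge\dots\ge z_K\ge15Q,\qquad z_1+\dots+z_{k_i}=T_i .$$

*The items.* We create three kinds of items, each with a price $p$, a level ℓ, and a correction χ.

| Kind | Number | $p$ | $\ell$ | $\chi$ |
|---|---|---|---|---|
| variable items | $u_j$ for each $j\in J$ | $3(ga_j+e_j)$ | $a_j$ | $0$ |
| anchors | $2\kappa$ for each $i\le L$ | $3t_i$ | $\tau_i$ | $-1$ |
| decoys | one for each $k\le K$ | $4z_k$ | $\lceil 4z_k/(3g)\rceil$ | $+1$ |

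The weight of such an item is
$$w=p+\sum_{i=1}^L(\ell-\tau_i)^++9(p-36Q)+\chi .\tag{4}$$
Variable items and anchors have prices in $[45Q,48Q]$, and decoys have prices in $[60Q,64Q]$. All levels are at most $22B$, so the sum in (4) is at most $7LB\le Q-1$. Hence $p<w\le317Q$ for each of these items.

Define
$$\zeta=3T_{L+1}-36QK,\qquad D=\sum_{i=1}^L\hat\beta_i+9\zeta-2\kappa L,\qquad C=4D,\qquad W=D+3T_{L+1}.$$
We have $9QK\le\zeta\le12QK$ and $0\le\hat\beta_i\le BK$. It follows that $80QK\le D\le109QK$ and $W\le C$. The knapsack capacity is $C$.

Finally, we add fillers, whose price equals their weight. There are $\lfloor C/(36Q)\rfloor$ *large* fillers of size $36Q$. There are also two *small* fillers of sizes $C\bmod 36Q$ and $(C-W)\bmod36Q$, where a filler of size zero is omitted. Additional large fillers do not affect the argument below, and they provide the padding.

Without padding, $n=O(K)=O(LAu)$, and $M\le317Q$. Each block gives at most two types of decoys, so the compact instance can be written in polynomial time.

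The decoys are the $K$ most expensive items, and they fit together because $317QK\le C$. Every item has $p\le w$, and the fillers can fill the capacity exactly. Therefore
$$
\begin{aligned}
p(O_k)&=4(z_1+\dots+z_k)&&(k\le K),\\
p(O_k)&\le4T_{L+1}+48Q(k-K)&&(k>K),\\
p(O_k)&\le p(O_n)=C&&(\text{all }k).
\end{aligned}\tag{5}
$$

For a set $X$ of items, let $\Phi_i(X)$ be the sum of $(\ell-\tau_i)^+$ over its non-fillers. Summing (4) gives
$$w(X)-p(X)=\sum_{i=1}^L\Phi_i(X)+9F_X(36Q)+\#\{\text{decoys in }X\}-\#\{\text{anchors in }X\}.\tag{6}$$

*A robust solution solves (1).* Let $X$ be 3/4-robust. By (5), $p_{\le k_i}(X)\ge3T_i$ for $1\le i\le L+1$. Anchors and decoys satisfy $p\le3g\ell$, and fillers contribute nothing to $F_X(3t_i)$. For $i\le L$, Lemma 2.1(a) thus gives
$$3g\hat\beta_i-\frac{3g}2\le F_X(3t_i)\le3g\Phi_i(X)+3\Theta .$$
Since $\Theta\le g/8$ and $\Phi_i(X)$ is an integer, $\Phi_i(X)\ge\hat\beta_i$. The same lemma with $k=K$ and $t=36Q$ gives $F_X(36Q)\ge\zeta$.

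There are only $2\kappa L$ anchors, so (6) is at least $D$. On the other hand, $w(X)\le C$ and $p(X)\ge3C/4$, so (6) is at most $D$. All of our estimates on the terms of (6) are therefore tight. That is, $X$ contains every anchor and no decoy, $\Phi_i(X)=\hat\beta_i$ for all $i$, and $F_X(36Q)=\zeta$.

Let $x_j$ be the number of variable items of type $j$ in $X$. The equalities $\Phi_i(X)=\hat\beta_i$ are the first $L$ equations of (1). The non-fillers of $X$ number $K'=2\kappa L+\sum_jx_j$, and their total price is $3(K't_L+g\hat\beta_L+\sum_je_jx_j)$. Hence $F_X(36Q)=\zeta$ reads
$$(K'-K)(t_L-12Q)+\sum_je_jx_j=0 .$$
As $t_L-12Q>3Q>\Theta$, we obtain $K'=K$ and $\sum_je_jx_j=0$. These are the last two equations of (1).

*A solution of (1) gives a robust solution.* Take $x_j$ variable items of each type $j$, together with all anchors. These $K$ items have total price $3T_{L+1}$ and, by (6), total weight $W$. Complete them to a set $X$ of weight $C$, using large fillers and at most one small filler. Then $p(X)=C-D=3C/4$.

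For $i\le L$, the set $X$ has at most $2\kappa(i-1)+u\le k_i$ items of price greater than $3t_i$. It has at least $2\kappa i\ge k_i$ items of price at least $3t_i$. By Lemma 2.1(a),
$$p_{\le k_i}(X)=3k_it_i+F_X(3t_i)\ge3(k_it_i+g\hat\beta_i-\Theta)\ge3T_i .$$
Thus $\varphi(k)=p_{\le k}(X)/3$ satisfies $\varphi(k_i)\ge T_i$ for $0\le i\le L+1$. On $0\le k\le K$, its increments are nonincreasing integers.

Let $k$ lie in block $i$, whose entries belong to $\{z,z+1\}$. If $\varphi(k)-\varphi(k-1)\ge z+1$, then
$$\varphi(k)\ge T_{i-1}+(k-k_{i-1})(z+1)\ge z_1+\dots+z_k .$$
Otherwise all later increments are at most $z$, and
$$\varphi(k)\ge T_i-(k_i-k)z\ge z_1+\dots+z_k .$$
By (5), this proves $p_{\le k}(X)\ge\frac34p(O_k)$ for $k\le K$.

For $K<k<|X|$, we have $p_{\le k}(X)=3T_{L+1}+36Q(k-K)$. For $k\ge|X|$, we have $p_{\le k}(X)=3C/4$. In both cases (5) gives $p_{\le k}(X)\ge\frac34p(O_k)$. □

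Lemmas 2.4 and 2.5 together turn a counter program into a knapsack instance with
$$n=O(\mu^7\Pi),\qquad M=O(\mu^6(\eta+1)).\tag{7}$$

*Proof of Theorem 2.2.* By Theorem 1.1, each $b_t$ in Lemma 2.1(b) can be computed in time polynomial in $M$ and $|I|$. A vector of multiplicities can therefore be checked for robustness in polynomial time, and the problem is in NP.

For hardness, write a CNF formula as a branching program and apply Lemma 2.3 with $r_1=m$ and $r_2=0$. Then $S=2$, and μ, η, and $\log\Pi$ are polynomial in the size of the formula. By (7), so is $M$. Hence the reduction runs in polynomial time even when prices and weights are written in unary. □

## 3 Lower Bounds for Pseudo-Polynomial Time Algorithms

In this section we apply the same reduction with a constant number of groups. The first $r_1$ groups are paid for by the number of items, and the other $r_2$ groups by the size of the prices and weights.

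**Theorem 3.1.** *Assume Hypothesis BP, and let $\gamma,\varepsilon,c>0$ be constants.*

(a) *RobustKnapsack cannot be solved in $O(n^{1+\gamma-\varepsilon})$ time on explicitly listed instances with $M\le n^\gamma$.*

(b) *RobustKnapsack cannot be solved in $O(n^{1-\varepsilon}(M|I|)^c)$ time on compact instances.*

*The same bounds hold for finding a max-robust solution.*

*Proof.* Fix constants $r_1$ and $r_2$, to be chosen later. By Lemma 2.3 and (7), a branching program yields an equivalent compact instance with
$$n=O(s^{15}S^{r_1+7}),\qquad M=O(s^{r_2+13}S^{r_2+8}),\qquad S\le2\cdot2^{m/r}.$$
The construction takes $O((sS)^{c_0})$ time for an absolute constant $c_0$. For $r\ge2c_0$, this is at most $2^{m/2}s^{O(1)}$.

(a) Suppose that such an algorithm exists. We may assume $\varepsilon<\gamma$. Take $r_2=\lfloor\gamma r_1\rfloor$, and pad the instance, if necessary, until $n\ge M^{1/\gamma}$. Then $n\le S^{r_1+7+8/\gamma}s^{O(1)}$. Listing the items and running the algorithm takes $2^{\theta m}s^{O(1)}$ time, where
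$$\theta=\frac{(r_1+7+8/\gamma)(1+\gamma-\varepsilon)}{r_1+\lfloor\gamma r_1\rfloor}.$$
As $r_1$ grows, θ tends to $1-\varepsilon/(1+\gamma)<1$. A sufficiently large constant $r_1$ contradicts Hypothesis BP.

(b) We may assume $\varepsilon<1$. Take $r_2=0$. Since $|I|=O((sS)^{c_0})$, the algorithm takes $2^{\theta m}s^{O(1)}$ time, where
$$\theta=\frac{(r+7)(1-\varepsilon)+c(8+c_0)}{r}.$$
This tends to $1-\varepsilon$ as $r$ grows, which again contradicts the hypothesis.

For the last statement, suppose that (1) is solvable. Then every max-robust solution is 3/4-robust, so its variable items solve (1) by the proof of Lemma 2.5. We can therefore decide (1) by testing the returned solution against these equations. □

**Corollary 3.2.** *Assume Hypothesis BP. For no constants $0<\varepsilon<1$ and $c\ge1$ can a max-robust solution of an explicit instance be found in time*
$$\tilde O(nM^{1-\varepsilon}+M^c)\qquad\text{or}\qquad\tilde O(n+U^{1-\varepsilon}+M^c).$$

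*Proof.* Take $\gamma=1/c$. On instances with $M\le n^\gamma$, we have $M^c\le n$ and $U\le n^{1+\gamma}$. Both bounds are then $O(n^{1+\gamma-\varepsilon'})$ for some $\varepsilon'>0$, contrary to Theorem 3.1(a). □

## 4 An Algorithm Almost Linear in the Number of Items

We now show that the exponent of $n$ in Theorem 3.1(b) can be attained.

**Theorem 4.1.** *A max-robust solution of a compact instance can be found in $n\,(\Delta|I|)^{O(1)}$ time. In particular, an instance with $n\ge2$ items whose prices and weights are at most $M$ can be solved in $n\,(M\log n)^{O(1)}$ time.*

As in [10], we test a given α and then use binary search. Let the types be $1,\dots,d$, with prices $p_j$, weights $w_j$, and multiplicities $u_j$. We identify a set of items with an integer vector $x$, where $0\le x_j\le u_j$.

Round the numbers $b_t$ of Lemma 2.1(b) up to integers, and note that $b_\Delta=0$. Call $x$ *admissible* if $F_x(t)\ge b_t$ for $t=0,\dots,\Delta$. The set of all items is admissible. An α-robust solution exists if and only if the minimum weight of an admissible vector is at most $C$.

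To break ties, put $\Lambda=n+\Delta+1$ and $w'_j=\Lambda^{d+1}w_j+\Lambda^j$. For every nonzero integer vector $z$ with $\|z\|_\infty<\Lambda$, we have $0<|\sum_j\Lambda^jz_j|<\Lambda^{d+1}$. Thus $w'\cdot z\ne0$, and it has the sign of $w\cdot z$ whenever the latter is nonzero. Hence there is a unique admissible $x^*$ minimizing $w'$, and it also minimizes $w$.

Put $\Gamma=d\Delta^2$, and call a threshold $t$ *critical* if $F_{x^*}(t)<b_t+\Gamma$. The threshold Δ is critical. If $t$ is the smallest critical threshold, then $x^*$ uses no item of price at most $t$. Indeed, removing such an item would change only noncritical constraints, each by at most Δ, and would decrease $w'$.

For $t>t'$, let $J(t,t')=\{j\mid t'<p_j\le t\}$. A *template* for $(t,t')$ consists of at most two *free* types in $J(t,t')$, of distinct prices, together with fixed values $x_j$ for the other types in $J(t,t')$.

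**Lemma 4.2.** *For each pair $t>t'$, a list of templates can be computed in $(\Delta|I|)^{O(1)}$ time with the following property. If $t$ and $t'$ are consecutive critical thresholds, then $x^*$ agrees with one of these templates.*

*Proof.* Write $J=J(t,t')$, and suppose that $t,t'$ are consecutive critical thresholds. Call a nonzero integer vector $z$ supported on $J$ an *exchange* if
$$\sum_jz_j=0,\qquad\sum_jp_jz_j=0,\qquad\|z\|_\infty\le\Delta .$$
Adding an exchange does not change $F$ at thresholds outside the open interval $(t',t)$. Inside it, $F$ changes by at most Γ. Therefore
$$w'\cdot z>0\quad\text{for every exchange }z\text{ with }0\le x^*_j+z_j\le u_j\text{ for all }j.\tag{8}$$

Consider the matrix with columns $(1,p_j)^\top$ for $j\in J$. Each of its circuits is a multiple of an exchange. It is either $(1,-1)$ on two types of equal price, or $(p_b-p_c,\ p_c-p_a,\ p_a-p_b)$ on three types $a,b,c$ of distinct prices.

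Let $J^-=\{j\in J\mid x_j^*\ge\Delta\}$ and $J^+=\{j\in J\mid x^*_j\le u_j-\Delta\}$. We claim that there are reals $y_0,y_1$ with
$$w'_j\le y_0+y_1p_j\quad(j\in J^-),\qquad w'_j\ge y_0+y_1p_j\quad(j\in J^+).$$
Otherwise, Farkas' lemma gives a kernel vector $z$ with $w'\cdot z<0$ that is positive only on $J^+$ and negative only on $J^-$. Decompose it into circuits whose signs agree with those of $z$. One of them gives an exchange that violates (8).

As $(y_0,y_1)$ varies, the vector $(w'_j-y_0-y_1p_j)_{j\in J}$ has $O(d^2)$ sign patterns. They are the faces of a line arrangement and can be enumerated in polynomial time. In each pattern, the types with sign zero contain no circuit, since $w'\cdot z\neq0$ for every exchange $z$. There are thus at most two of them, of distinct prices, and we declare them free.

For the pattern given by the claim, a negative sign implies $x_j^*>u_j-\Delta$, and a positive sign implies $x^*_j<\Delta$. Each pattern therefore confines every non-free coordinate to an interval of at most Δ integers in $[0,u_j]$. Over this box, the pair $(\sum x_j,\sum p_jx_j)$, summed over the non-free types, takes at most $d^2\Delta^3$ values. For each value, we find the $w'$-minimal vector by the usual dynamic program, and we list it as a template.

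For the correct pattern and the correct value, this vector agrees with $x^*$. If it did not, their difference would be an exchange violating (8). □

**Lemma 4.3.** *Given the numbers $b_t$, the vector $x^*$ can be computed in $n\,(\Delta|I|)^{O(1)}$ time.*

*Proof.* We use dynamic programming over the states
$$(t,N,F),\qquad 0\le t\le\Delta,\quad 0\le N\le n,\quad b_t\le F<b_t+\Gamma .$$
A state represents a choice of $N$ items of price greater than $t$, with $F_x(t)=F$, that satisfies all constraints at thresholds at least $t$. The initial state is $(\Delta,0,0)$.

A transition from $t$ to $t'<t$ selects a template from Lemma 4.2 and values for its free types. It must satisfy the constraints at all thresholds between $t'$ and $t$. Let $V(t,N,F)$ be the minimum $w'$-weight of a sequence of transitions reaching the state. A state is *final* if $F+(t-\tau)N\ge b_\tau$ for all $0\le\tau<t$.

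Every sequence that reaches a final state gives an admissible vector. By Lemma 4.2, $x^*$ arises in this way from its critical thresholds. It is therefore obtained at the final state minimizing $V$.

It remains to evaluate the transitions without trying all pairs of counts. Fix $t$, $t'$, a template, and the source value $F$. There are $(\Delta|I|)^{O(1)}$ such choices. By adding dummy types of multiplicity zero, we may assume that the template has exactly two free variables $\xi_1,\xi_2$, with distinct prices $\pi_1,\pi_2\in[0,\Delta]$. A transition from $(t,N,F)$ to $(t',N',F')$ satisfies
$$
\begin{aligned}
\xi_1+\xi_2&=N'-N-c_1,\\
(\pi_1-t')\xi_1+(\pi_2-t')\xi_2&=F'-F-(t-t')N-c_2,
\end{aligned}
$$
where $c_1,c_2$ are the contributions of the fixed types. For a given target state, these equations determine $\xi_1$ and $\xi_2$ as affine functions of $N$, whose slopes do not depend on the target. This has three consequences.

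1. Integrality of $\xi_1,\xi_2$ depends only on $N$ modulo $|\pi_1-\pi_2|$.
2. The bounds on $\xi_1,\xi_2$ and the intermediate constraints are linear in $N$, so they restrict $N$ to an interval.
3. The added weight is $\theta N$ plus a term independent of $N$, where θ does not depend on the target.

For each residue class of $N$, build a range-minimum tree on the values $V(t,N,F)+\theta N$. This takes $O(n)$ operations in total. The best transition into each target is then found by at most Δ queries, each using $O(\log n)$ operations.

There are $(n+1)\Gamma$ targets for each $t'$, and all numbers have $|I|^{O(1)}$ bits. The stated running time follows, and $x^*$ is recovered by storing the minimizers. □

*Proof of Theorem 4.1.* For given $k$ and $P$, consider minimizing $w\cdot x$ subject to $\sum_jx_j\le k$ and $p\cdot x\ge P$. With slack variables, this is an integer program with two rows and entries at most Δ. Theorem 1.1 and binary search on $P$ thus give all $n$ values $p(O_k)$ in $n\,(\Delta|I|)^{O(1)}$ time.

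For a given α, we compute the $b_t$ from their first formula in Lemma 2.1(b) and apply Lemma 4.3. The robustness of any solution is a fraction with denominator at most $U$, so two different values differ by at least $1/U^2$. Hence $O(\log U)$ steps of binary search on α find a max-robust solution.

Finally, if prices and weights are at most $M$, we group equal items into at most $M^2$ types. We may assume $C\le nM$, so $|I|=O(M^2\log(nM))$. This gives the second bound. □
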